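# Estimation Bias and the Instance-by-Instance Regret of Truthful Ad Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine that learns click probabilities during an auction must learn the prices as well as the best ads. We determine what this costs, instance by instance and ad by ad, for mechanisms that are truthful in expectation and charge between zero and the bid per click. We allow any downward-closed constraint on the page when display costs are positive, and $m$ identical slots with at least $m+2$ ads when costs are zero. Click probabilities are bounded below and independent of the page, and our constants depend on the environment.

Suppose the worst-case regret over $T$ impressions must be at most $W$, where $W\gtrsim\sqrt{T\log T}$. Up to logarithmic factors, and away from the boundary of the instance space, a losing ad must be shown
$$\frac1{\Delta^2}+\frac1{\gamma+W/T}$$
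times. Here $\Delta\ge 8W/T$ is its distance from winning, and $\gamma$ is its distance from winning when one rival may withdraw. One randomized mechanism attains this for all such ads and instances at once. For nearly minimax mechanisms, a fixed interior instance with a unique best page therefore costs regret $O(\log^2T)$ if no single withdrawal lets a loser in, and $\widetilde\Theta(\sqrt T)$ otherwise. On generic instances, the second cost survives any incentive error polynomially smaller than $\sqrt T$. It falls to $O(\log T)$ once an error of $\widetilde O(\sqrt T)$ is allowed.

## 1 Introduction

Multi-armed bandit (MAB) algorithms are attractive for search advertising because they adapt to the instance. Their regret is about $\sqrt T$ in the worst case, but only logarithmic when the best ads are clearly ahead. An auction must also charge the winners, and truthful prices depend on losing ads, which a good MAB algorithm soon stops showing.

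Xu, Qin and Liu [17] identified two biases in these prices. Sample selection bias can be removed with a held-out click log. The other, "estimation of the largest mean" (ELM) bias, arises because the second price is a maximum of unknown quantities. They observed that adaptive algorithms aggravate it, and suggested that low regret might have to be traded against incentive compatibility. Their analysis concerns plug-in prices and one slot. It leaves open whether every mechanism faces this conflict, and on which instances.

We answer these questions for prices between zero and the bid, in a model that includes multiple identical slots, ads of different sizes and conflicts between advertisers. Call an instance *contested* if some losing ad would enter the best page were one winner to withdraw. We show that every truthful mechanism with nearly minimax regret must display each such ad about $\sqrt T$ times, even when it is plainly a loser. We then give a truthful mechanism that matches our lower bound for each losing ad, up to logarithms, and has polylogarithmic regret on uncontested instances. Finally, we locate the trade-off with incentives. On a generic contested instance, the optimal regret drops from about $\sqrt T$ to $O(\log T)$ as the permitted gain from false bidding passes $\sqrt T$, again up to logarithms.

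## 2 Setting

There are $n$ ads and $T$ impressions. At each impression the search engine displays a *page* $S\in\mathcal F$, where $\mathcal F\subseteq2^{[n]}$ contains all singletons and is closed under taking subsets. Displaying ad $j$ has a known cost $c_j\in[0,1]$, which acts as a reserve price per impression. Throughout, we assume one of the following.

- **(a)** All costs are positive, and $\mathcal F$ is arbitrary.
- **(b)** All costs are zero, $\mathcal F$ consists of the sets of size at most $m$, and $n\ge m+2$.

Case (b) with $m=1$ is the auction of [17] with at least three advertisers.

An *instance* consists of bids $b\in(0,1]^n$ and unknown click-through rates (CTRs) $\rho\in[\kappa,1]^n$, where $\kappa\in(0,1/4]$ is known. The *click table* has independent Bernoulli$(\rho_j)$ entries, one for each ad and impression. An entry is observed only if its ad is displayed. The *score* of ad $j$ is $\mu_j=b_j\rho_j$. An instance is *interior* if $b_j\ge\kappa$ and $2\kappa\le\rho_j\le1-\kappa$ for all $j$.

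Hidden constants depend only on the *environment* $(n,\mathcal F,c,\kappa)$. In statements about a fixed instance, they may also depend on that instance.

### 2.1 Mechanisms

A mechanism collects the bids once and then chooses pages adaptively, possibly at random. Let $T_j$ and $C_j$ be the numbers of impressions and clicks of ad $j$, and let $N_j=\mathbb E[T_j]$. The total payment $P_j$ may depend on everything the mechanism has seen, but we always require
$$0\le P_j\le b_jC_j .$$

For $p\in\mathbb R^n$, write $w_p(S)=\sum_{k\in S}(b_kp_k-c_k)$.

**Definition 2.1.** The *regret* on an instance is $\mathrm{Reg}=T\max_{S\in\mathcal F}w_\rho(S)-\mathbb E\sum_tw_\rho(S_t)$, where $S_t$ is the page at impression $t$. The *worst-case regret* is its supremum over instances.

**Definition 2.2.** An advertiser $j$ with value $v\in(0,1]$ per click has utility $\mathbb E[vC_j-P_j]$. The *player-regret* is at most $\eta$ if, for all CTRs and competing bids, no advertiser gains more than $\eta$ by bidding something other than its value. The mechanism is *truthful* if $\eta=0$.

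Unlike [17], we total both quantities over all impressions, including those used for learning.

### 2.2 Characterizing Instances

*Market* $0$ is $\mathcal F^0=\mathcal F$. For $i\in[n]$, market $i$ is $\mathcal F^i=\{S\in\mathcal F:i\notin S\}$. Let $h^i(p)=\max_{S\in\mathcal F^i}w_p(S)$. For an ad $j\ne i$, the score that $j$ needs in order to enter market $i$ is
$$z^i_j(p)=c_j+\max_{S\in\mathcal F^i:\,j\notin S}w_p(S)-\max_{S\in\mathcal F^i:\,j\in S}w_p(S\setminus\{j\}).$$
We omit the argument when $p=\rho$. This threshold does not depend on $b_j$ or $p_j$, and it is at least $c_j$. In case (b), it is the $m$-th largest score among the ads other than $i$ and $j$. By definition,
$$h^i(p)=\max_{S\in\mathcal F^i:\,j\notin S}w_p(S)+\big(b_jp_j-z^i_j(p)\big)_+ . \tag{2.1}$$
In particular $h^0-h^j=(\mu_j-z_j^0)_+$. This is the per-impression utility of $j$ in the Vickrey–Clarke–Groves (VCG) auction with known CTRs.

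A page containing $j$ is suboptimal by at least $(z^0_j-\mu_j)_+$, and a page omitting $j$ by at least $(\mu_j-z_j^0)_+$. Hence
$$0\le T(\mu_j-z^0_j)_+-(\mu_j-z^0_j)N_j\le \mathrm{Reg}. \tag{2.2}$$

**Definition 2.3.** With $i$ ranging over $\{0,\dots,n\}\setminus\{j\}$, set
$$\Delta_j=(z_j^0-\mu_j)_+,\qquad \gamma_j=\min_i\,(z_j^i-\mu_j)_+,\qquad g_j=\max_i\,(\mu_j-z_j^i)_+ .$$
Ad $j$ is a *loser* if $\Delta_j>0$. An instance with a unique optimal page is *contested* if some loser has $\gamma_j=0$. An instance is *generic* if each of the $n+1$ markets has a unique optimal page.

A generic instance is contested exactly when some winner's VCG price per impression, $z^0_i$, exceeds its display cost.

**Example 2.1.** A page holds either one banner or up to three text ads. All costs are $0.1$, and each text ad has score $0.3$. The banner needs score $0.7$ to win, and $0.5$ to win after one text ad withdraws. The instance is uncontested if the banner's score is $0.4$, and contested if it is $0.6$. Without incentives, both instances admit logarithmic regret.

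### 2.3 Related Work

Babaioff, Sharma and Slivkins [3] and Devanur and Kakade [6] proved $T^{2/3}$ lower bounds for deterministic mechanisms that are truthful for every click table. Gatti, Lazaric and Trovò [8] extended their explore-first mechanism to multiple slots. The closest lower bound to ours is in [3]: when exploration is separated from exploitation, worst-case regret $T^\beta$ with $\beta<1$ forces polynomial regret on some instance with a constant gap. Our bound assumes no such structure, needs truthfulness only in expectation, and applies to each instance separately.

Babaioff, Kleinberg and Slivkins [2] recovered the usual worst-case and logarithmic bounds by occasionally paying advertisers very large rebates. Wilkens and Sivan [16] studied the optimality of that reduction, and Hu and Simchi-Levi [10] combined it with a monotone algorithm for adversarial clicks. Our lower bound shows that the two guarantees of [2] cannot both survive the removal of rebates.

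Kandasamy et al. [11] showed that having to learn the markets without each agent leads to a $T^{2/3}$ rate in a different model, where agents learn their own values. Chen, Feng and Zhao [5] proved a regret–incentive trade-off for procurement mechanisms with frozen payments.

We borrow several ideas. Lemma 5.1 is an approximate payment identity in the sense of [14, 1]. Lemma 5.2 is a finite-difference relative of the Bhattacharyya bound [4], and the link between smoothness and the sample cost of bounded unbiased estimation is developed in [9]. Designated sampling rounds and nested estimates appear in [2]. Our prices use random truncation [15] and a variant of the Bernoulli factory construction of [13]. Bernoulli factories were applied to mechanism design in [7].

We do not treat position-dependent CTRs, budgets, computational efficiency, or zero-cost environments other than (b).

## 3 Regret and ELM Bias

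We first explain why a clear loser may need many impressions. Truthfulness and low regret force the expected utility of a winner $i$ to be close to $T(h^0-h^i)$. As a function of the score of a loser $j$, this has a corner at $z_j^i$. The realized utility is thus a bounded, nearly unbiased estimator of a function with a corner, and such an estimator needs many samples there.

So far, this concerns only ties. But a truthful mechanism cannot show an ad less often when its bid rises. The impressions needed at the corner are therefore owed at every higher bid as well.

### 3.1 Regret Analysis

**Theorem 3.1.** *Let $T\ge2$. Suppose a mechanism has worst-case regret at most $W\ge1$ and player-regret at most $\eta$, and put $\varepsilon=(W+\eta)/T$. On every interior instance, every loser $j$ with $\Delta_j\ge8W/T$ satisfies*
$$1+N_j\ \ge\ \Omega\!\left(\frac1{\Delta_j^2}+\frac1{\gamma_j+\varepsilon\log T}\right)-\frac{\eta}{g_j},$$
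*where the last term is omitted if $g_j=0$.*

The proof is in Section 5.1. The first term is the familiar cost of finding out that $j$ loses [12]. The second is the cost of pricing the winners.

### 3.2 ELM Debiasing

The next theorem shows that a single mechanism meets all of these lower bounds together.

**Theorem 3.2.** *There is a constant $A$, depending only on the environment, such that whenever $A\sqrt{T\log T}\le W\le T$, some mechanism has the following properties.*

1. *It is truthful. This holds even for each fixed click table, in expectation over the mechanism's own randomness.*
2. *Its worst-case regret is at most $W$.*
3. *On every instance, each loser with $\Delta_j\ge W/T$ satisfies*
$$N_j\le O(\log T)\left(\frac1{\Delta_j^2}+\frac1{\gamma_j+W/T}+\log T\right).$$
4. *Suppose the best page beats all others by at least $\Delta\ge W/T$. Let $\gamma$ be the smallest $\gamma_j$ among losers, or $\infty$ if there are none. Then*
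$$\mathrm{Reg}\le O(\log T)\left(\frac1\Delta+\frac1{\gamma+W/T}+\log T\right).$$

When $\eta=0$, the bounds on $1+N_j$ in the two theorems agree within a factor $O(\log^2T)$. Since $\mathrm{Reg}\ge\Delta_jN_j$, they give the following dichotomy.

**Corollary 3.1.** *Fix an interior instance with a unique optimal page, and fix $\beta<1$. Let $T\to\infty$, and consider truthful mechanisms with worst-case regret at most $W$, where $A\sqrt{T\log T}\le W\le T^\beta$.*

- *If the instance is contested, the smallest achievable regret on it is $\widetilde\Theta(T/W)$.*
- *Otherwise, regret $O(\log^2T)$ is achievable.*

*The same mechanism attains both bounds without knowing the CTRs.*

**Remark 3.1.** With one slot, zero costs, $n\ge3$ and $\mu_1>\mu_2\ge\dots\ge\mu_n$, the law reads
$$N_j\approx\frac1{(\mu_1-\mu_j)^2}+\frac1{\mu_2-\mu_j+W/T}.$$
The runner-up needs about $T/W$ impressions even when it is far from both its neighbors. A truthful mechanism with polylogarithmic regret on even one such interior instance has worst-case regret $T/\mathrm{polylog}(T)$.

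The mechanism works as follows. With probability about $r$, it learns all $n+1$ markets to accuracy $r$. This takes about $1/r$ impressions in expectation and suffices for bounded unbiased prices. These extra impressions depend on the bids, so they need prices of their own. For those, with probability about $r^2$, it learns every CTR to accuracy $r$. This step ignores the bids, needs no prices, and takes only $O(\log T)$ impressions per scale in expectation.

**Schedule.** The constants $K$ and $Q$ are chosen in Section 5.2. Put $r_\ell=K^{-\ell}$ and $\lambda=\lceil2\ln T\rceil$. Let $L$ be the least integer with $r_L\le W/(2nT)$. The learning stage has epochs $0,\dots,L$. Epoch $\ell$ contains one block of $\lambda/r_{\ell+1}^2$ impressions for each ad. The remaining impressions form the auction stage.

**Estimates.** Let $\bar\rho_j^\ell$ be the mean of ad $j$'s table entries in its own block of epoch $\ell$. Let $\hat\rho^0_j$ be the projection of $\bar\rho^0_j$ onto $[\kappa,1]$. For $\ell\ge1$, let $\hat\rho_j^\ell$ be the projection of $\bar\rho_j^\ell$ onto
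$$[\kappa,1]\cap[\hat\rho_j^{\ell-1}-r_\ell,\ \hat\rho_j^{\ell-1}+r_\ell].$$
These numbers are defined by the click table alone, whether or not they are observed. We will show that the mechanism observes all those it needs.

Let $\mathbf 1_j$ be the $j$-th unit vector, and define
$$V^i_\ell=\{j\ne i:\ b_j(\hat\rho_j^\ell+r_\ell)\ge z_j^i(\hat\rho^\ell)\},\qquad R_\ell=\bigcup_{i=0}^nV^i_\ell .$$
Level $\ell$ is *settled* if $R_\ell\in\mathcal F$ and $b_k\hat\rho_k^\ell\ge c_k$ for every $k\in R_\ell$.

**Allocation.** Draw independent $D,D'\in\{0,\dots,L\}$ with
$$\Pr(D\ge\ell)=\Pr(D'\ge\ell)=q_\ell:=\min(1,Qr_\ell),\qquad 0\le\ell\le L.$$
The *mode* of epoch $\ell$ is $\mathbb I\{D\ge\ell\}+\mathbb I\{D'\ge\ell\}$. In epoch $0$, which has mode 2, each ad is shown alone in its block. In the block of ad $j$ in epoch $\ell+1$, the page is as follows.

- **Mode 2:** the page $\{j\}$.
- **Mode 1:** the page $R_\ell$ if level $\ell$ is settled, and $R_\ell\cap\{j\}$ otherwise.
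- **Mode 0:** an optimal page at $\hat\rho^\ell+r_\ell\mathbf 1_j$, containing $j$ if possible.

The auction stage displays an optimal page at $\hat\rho^L$. We regard it as epoch $L+1$, with mode $0$ and $q_{L+1}=0$. Remaining ties are broken in a fixed order.

**Prices.** Given the table and the mode, each ad is displayed when its bid exceeds a threshold. We charge an estimate of that threshold which lies between zero and the bid and is exactly unbiased given the mode. Section 5.2 constructs it. These prices are random, and we make no claim that they are concentrated.

## 4 Player-Regret and Held-Out Logs

We now ask how much truthfulness must be given up to avoid the cost of a contested instance.

### 4.1 Player-Regret Analysis

On a generic contested instance, some loser has $\gamma_j=0$ and $g_j>0$. Theorem 3.1 then shows that a small incentive error does not help.

**Corollary 4.1.** *Fix a generic, contested, interior instance and a number $a>0$. Every mechanism with worst-case regret $\widetilde O(\sqrt T)$ and player-regret $O(T^{1/2-a})$ has regret $\widetilde\Omega(\sqrt T)$ on that instance.*

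### 4.2 Held-Out Pricing

The exponent $1/2$ in the player-regret is sharp.

**Theorem 4.1.** *For all large $T$, there is a mechanism with worst-case regret $O(\sqrt{T\log T})$, player-regret $O(\sqrt T\log^{3/2}T)$, and regret $O(\log T)$ on every fixed generic instance.*

A short pilot tries to identify the best page in every market. If it succeeds, the VCG prices are known affine functions of the CTRs, and the held-out log of [17] estimates them without bias. Otherwise we run the mechanism of Theorem 3.2. The details are in Section 5.3.

## 5 Appendix

### 5.1 Proof of Theorem 3.1

Write $u_i=\mathbb E[b_iC_i-P_i]$.

**Lemma 5.1.** *If the worst-case regret is at most $W\ge1$ and the player-regret is at most $\eta$, then on every instance*
$$|u_i-T(h^0-h^i)|\le O\big((W+\eta)\log T\big).$$

*Proof.* Fix $\rho$ and the competing bids, and put $z=z_i^0>0$. Let $x(s)$ and $\pi(s)$ be the expected impressions and payment of $i$ when it bids $s/\rho_i$. Set $G(s)=\pi(s)-zx(s)$. The incentive constraints for $s$ and $s'$ give
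$$s\,(x(s')-x(s))-\eta\ \le\ \pi(s')-\pi(s)\ \le\ s'(x(s')-x(s))+\eta. \tag{5.1}$$
Therefore
$$|G(s')-G(s)|\le\max(|s-z|,|s'-z|)\,|x(s')-x(s)|+\eta .$$

By (2.2), $x(s)\le W/(z-s)$ for $s<z$, and $T-x(s)\le W/(s-z)$ for $s>z$. Hence $|G(s')-G(s)|\le2W+\eta$ whenever $s$ and $s'$ are on the same side of $z$, at distances from it within a factor of two. The same bound holds if both are within $1/T$ of $z$.

Any $s\in(0,\mu_i]$ is joined to $\mu_i$ by $O(\log T)$ such steps. Also $0\le\pi(s)\le sT$, so $\limsup_{s\to0}|G(s)|\le W$. Thus $|G(\mu_i)|=O((W+\eta)\log T)$. Finally, $u_i=(\mu_i-z)x(\mu_i)-G(\mu_i)$, and (2.2) completes the proof. ∎

**Lemma 5.2.** *Fix the bids. Let $Y\in[0,T]$ be a function of the mechanism's randomness and observations, and let $\phi(\rho)=\mathbb E_\rho Y$. If $0<a\le\min(\rho_j,1-\rho_j)$, then*
$$|\phi(\rho+a\mathbf 1_j)+\phi(\rho-a\mathbf 1_j)-2\phi(\rho)|\le\frac{2Ta^2N_j}{\rho_j(1-\rho_j)},$$
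*where $N_j$ is evaluated at $\rho$.*

*Proof.* The likelihood ratios of the two perturbed histories are
$$Z_\pm=\Big(1\pm\frac a{\rho_j}\Big)^{C_j}\Big(1\mp\frac a{1-\rho_j}\Big)^{T_j-C_j}.$$
The second difference equals $\mathbb E_\rho[Y\xi]$, where $\xi=Z_++Z_--2$ has mean zero. Its absolute value is therefore at most $T\,\mathbb E_\rho(-\xi)_+$. Since $Z_+Z_-\le1$,
$$(-\xi)_+\le2\big(1-\sqrt{Z_+Z_-}\big)\le2(1-Z_+Z_-)\le2a^2\left(\frac{C_j}{\rho_j^2}+\frac{T_j-C_j}{(1-\rho_j)^2}\right).$$
Take expectations and use $\mathbb E C_j=\rho_jN_j$. ∎

*Proof of Theorem 3.1.* Let $\kappa'=\min(\kappa,\min_kc_k)$ in case (a), and $\kappa'=2\kappa^2$ in case (b). On an interior instance, $b_j$ and all thresholds $z_j^i$ are at least $\kappa'$. Steps 1 and 2 use only $b_j\ge\kappa'$, $\rho_j\in[2\kappa,1-\kappa]$ and $\Delta_j\ge8W/T$.

*Step 1: $1+N_j=\Omega(\Delta_j^{-2})$.* Put $a=2\Delta_j/b_j$. The claim is trivial if $a>\kappa/2$. Otherwise, compare $\rho$ with $\rho+a\mathbf 1_j$. By (2.2) and Markov's inequality, the event $T_j\ge T/2$ has probability at most $1/4$ under the first and at least $3/4$ under the second. By Pinsker's inequality, the divergence between the two histories is at least $1/2$. By the chain rule it is $O(N_ja^2)$, which proves the claim.

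*Step 2: the corner.* Let $T\bar\varepsilon$ be the bound in Lemma 5.1, so that $\bar\varepsilon=O(\varepsilon\log T)$. For any $i\ne j$, put $\delta=2|\mu_j-z_j^i|+8\bar\varepsilon$. We claim that
$$1+N_j=\Omega(1/\delta). \tag{5.2}$$
This is trivial if $\delta>\kappa b_j$, and it follows from Step 1 if $\Delta_j<\delta\le\kappa b_j$.

In the remaining case, $\delta\le\min(\Delta_j,\kappa b_j)$, which forces $i\neq0$. Perturb $\rho_j$ by $\pm\delta/b_j$. Both perturbed CTRs lie in $[\kappa,1]$. By (2.1), $h^0$ does not change, while $h^i$ has second difference $\delta-|\mu_j-z_j^i|$. By Lemma 5.1, the second difference of $u_i$ has absolute value at least
$$T\big(\delta-|\mu_j-z_j^i|-4\bar\varepsilon\big)=T\delta/2 .$$
Lemma 5.2 with $Y=b_iC_i-P_i$ now gives $N_j\ge\rho_j(1-\rho_j)b_j^2/(4\delta)$. This proves (5.2).

*Step 3: higher bids.* If $g_j=0$, apply (5.2) to the market that attains $\gamma_j$.

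If $g_j>0$, then $\gamma_j=0$. Take $i$ attaining $g_j$, and lower the bid of $j$ to $z_j^i/\rho_j\ge\kappa'$. This increases $\Delta_j$, so (5.2) applies. The new expected number of impressions $N_j'$ satisfies $1+N_j'=\Omega(1/\bar\varepsilon)$. By (5.1) for advertiser $j$, we have $g_j(N_j-N_j')\ge-2\eta$. Hence $1+N_j\ge\Omega(1/\bar\varepsilon)-2\eta/g_j$.

In either case, averaging with Step 1 proves the theorem. ∎

### 5.2 Proof of Theorem 3.2

All norms are sup norms. For $p\in[\kappa,2]^n$, define
$$t_j^i(p)=\min\big(3,\ z_j^i(p)/b_j\big).$$
Ad $j$ belongs to some optimal page of market $i$ at $p$ if and only if $p_j\ge t^i_j(p)$.

**Lemma 5.3.** *The functions $t_j^i$ are $\Lambda$-Lipschitz, for a constant $\Lambda$ that does not depend on the bids.*

*Proof.* The function $z_j^i$ is $2n$-Lipschitz. In case (a), $t_j^i\equiv3$ unless $b_j>c_j/3$, so $\Lambda=6n/\min_kc_k$ works. In case (b), $\|p-p'\|\le\delta$ implies $p'\le(1+\delta/\kappa)p$ coordinatewise. The order statistic $z_j^i$ obeys the same inequality, so $\Lambda=3/\kappa$ works. ∎

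Take an integer $K\ge3(\Lambda+1)$. Then $r_L=\Theta(W/T)$ and $L=O(\log T)$. The learning stage has length $O(\lambda T^2/W^2)$, which is at most $T$ when $A$ is large.

Call $\hat\rho^\ell$ and the vectors $\hat\rho^\ell+r_\ell\mathbf 1_j$ the *test vectors* of level $\ell$. For every click table, the projections ensure that a test vector $p$ of level $\ell$ satisfies
$$\|p-\hat\rho^d\|\le3r_{d+1}\qquad\text{for all }d<\ell. \tag{5.3}$$

**Lemma 5.4.** *After epoch $\ell$, the mechanism can compute the optimal pages and their values, at every test vector of level $\ell$, in market $0$. If epoch $\ell$ has mode at least 1, it can do so in all markets, and it can compute $R_\ell$ and decide whether level $\ell$ is settled. If the mode is 2, it knows $\hat\rho^\ell$. In particular, the allocation can be implemented.*

*Proof.* Everything is observed in epoch $0$. Let $\ell\ge1$, and let $p$ be a test vector of level $\ell$. If $k\ne i$ and $k\notin V^i_{\ell-1}$, then Lemma 5.3 and (5.3) give
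$$t^i_k(p)-p_k>r_{\ell-1}-3(\Lambda+1)r_\ell\ge0 .$$
So every optimal page of market $i$ at $p$ lies inside $V^i_{\ell-1}$. Moreover, $j\in V_\ell^i$ exactly when $j$ is in an optimal page of market $i$ at $\hat\rho^\ell+r_\ell\mathbf 1_j$. Hence $V_\ell^i\subseteq V^i_{\ell-1}$.

In modes 0, 1 and 2, the ads shown in their own blocks of epoch $\ell$ are $V^0_{\ell-1}$, $R_{\ell-1}$ and $[n]$ respectively. Modes never increase, so these ads were also shown in their own blocks in every earlier epoch. Their level-$\ell$ estimates are therefore known. All the stated computations can be restricted to these ads, and the lemma follows by induction. ∎

**Lemma 5.5.** *There is a constant $\Lambda'\ge1$ with the following property. Fix the click table, an impression in epoch $\ell+1$, its mode $\theta\in\{0,1\}$, an ad $k$ and the competing bids. There is a threshold, possibly infinite, such that $k$ is displayed when it bids above the threshold and not when it bids below it.*

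*Suppose $k$ is displayed at bid $b_k$, and write the threshold as $b_kf$ with $f\in[0,1]$. Then there are numbers $f_0,\dots,f_\ell$ such that*

- *$f_\ell=f$, and $|f-f_d|\le\Lambda'r_{d+1}$ for $d<\ell$;*
- *the mechanism can compute $f_d$ if epoch $d$ had mode greater than $\theta$.*

*Proof.* In each case we write $f=F(p)$, where $p$ is a test vector of level $\ell$ and $F$ is $O(1)$-Lipschitz on $[\kappa,2]^n$. We set $f_d=F(\hat\rho^d)$ for $d<\ell$. The error bound then follows from (5.3).

*Mode 0.* The page is optimal at a test vector $p$, so the threshold is $z_k^0(p)/p_k$. Take
$$F(p)=\min\Big(1,\frac{t^0_k(p)}{p_k}\Big)=1-\frac{h^0(p)-h^k(p)}{b_kp_k}.$$
The first expression is Lipschitz by Lemma 5.3. The second is computable at every level whose epoch had mode at least 1, by Lemma 5.4. The proof of that lemma also shows that the estimates of the displayed ad $k$ are known through level $\ell$.

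*Mode 1, the block of $k$.* The ad is displayed exactly when $k\in R_\ell$. Take $p=\hat\rho^\ell$ and $F(p)=\min_{i\ne k}t_k^i(p)/(p_k+r_\ell)$.

*Mode 1, another block.* The ad is displayed exactly when level $\ell$ is settled and $k\in R_\ell$. In case (b) this never happens, because $R_\ell$ contains $m+1$ ads with the highest estimated scores.

In case (a), put $p=\hat\rho^\ell$. We claim that level $\ell$ is settled with $R_\ell=S$ if and only if $S\in\mathcal F$, every member of $S$ has nonnegative weight under $w_p$, and
$$w_p(S')+r_\ell b_j<w_p(S\setminus\{i\})\quad\text{for all } 0\le i\le n,\ S'\in\mathcal F^i,\ j\in S'\setminus S. \tag{5.4}$$

Suppose the level is settled with $R_\ell=S$. All optimal pages at $p$, in every market, lie in $S$. Hence $h^i(p)=w_p(S\setminus\{i\})$, and (5.4) follows from $j\notin V_\ell^i$. Conversely, (5.4) excludes each $j\notin S$ from every $V_\ell^i$, so $R_\ell\subseteq S$. With $i=0$ and the nonnegative weights, it also shows that $S$ is optimal, so $S\subseteq R_\ell$. This proves the claim.

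Now let $k\in S$. An inequality in (5.4) does not depend on $b_k$ if $i=k$ or $k\in S'$. Every other inequality becomes easier as $b_k$ rises. Hence the bids at which $k$ is displayed form an upward-closed set, and $S$ is the same for all of them. The threshold is $b_kF(p)$, where
$$F(p)=\frac1{b_kp_k}\Big(c_k+\max\big(w_p(S')+r_\ell b_j-w_p(S\setminus\{i,k\})\big)_+\Big).$$
The maximum is over the triples in (5.4) with $i\neq k$ and $k\notin S'$, and is zero if there are none. We hold the known set $S$ fixed in the definition of $F$. Since $b_k\ge c_k$, the function $F$ is $O(1)$-Lipschitz.

In both mode 1 cases, $F$ can be evaluated at any level whose epoch had mode 2. ∎

**Lemma 5.6.** *Let $X\in\{0,\dots,\ell\}$ be random, with $\tau_d=\Pr(X\ge d)$. Suppose $f\in[0,1]$ and $\alpha_d\le f\le\alpha_d+\tau_{d+1}$ for $0\le d\le\ell$. Then there are numbers $y_d\in[0,1]$, each computable from $\alpha_0,\dots,\alpha_d$ and the law of $X$, such that $\mathbb E[y_X]=f$.*

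*Proof.* Put $\sigma_{-1}=0$, and let $\sigma_d$ be the projection of $\alpha_d$ onto
$$[\sigma_{d-1},\ \sigma_{d-1}+\tau_d-\tau_{d+1}].$$
We show by induction that $\sigma_d\le f\le\sigma_d+\tau_{d+1}$. This holds for $d=-1$. For the inductive step,
$$\sigma_d\le\max(\alpha_d,\sigma_{d-1})\le f\le\min(\alpha_d+\tau_{d+1},\ \sigma_{d-1}+\tau_d)\le\sigma_d+\tau_{d+1}.$$
Since $\tau_{\ell+1}=0$, we get $\sigma_\ell=f$. Take $y_d=(\sigma_d-\sigma_{d-1})/\Pr(X=d)$, with $y_d=0$ when the denominator vanishes. ∎

*Proof of Theorem 3.2.* Set $Q=4\Lambda'$.

*Prices.* Clicks in mode 2 are free. For an impression of epoch $\ell+1$, let $X=D$ in mode 0 and $X=\min(D,D')$ in mode 1. In both cases, epochs $0,\dots,X$ had a larger mode than the current one. So $f_0,\dots,f_X$ are computable.

Given the mode, $X$ has the law of $D$ conditioned on $D\le\ell$. Thus, for $d\le\ell$,
$$\tau_d=\frac{q_d-q_{\ell+1}}{1-q_{\ell+1}}\ge\min(1,2\Lambda'r_d).$$
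Indeed, $\tau_d=1$ if $q_d=1$, and otherwise $q_{\ell+1}\le q_d/2$.

Lemma 5.6 therefore applies with $\alpha_d=(f_d-\Lambda'r_{d+1})_+$ for $d<\ell$ and $\alpha_\ell=f$. Charge $b_ky_X\in[0,b_k]$ for a click on ad $k$.

*Truthfulness.* Fix the click table and an impression, and condition on its mode. The law of the mode does not depend on the bids. In mode 2, bids have no effect. In the other modes, ad $k$ faces a threshold independent of its bid, and its expected price when displayed equals that threshold. Truthful bidding is optimal in each case. Summing over modes and impressions proves part 1.

*Accuracy.* By Hoeffding's inequality, with probability at least $1-2T^{-3}$ we have $|\bar\rho_j^\ell-\rho_j|\le r_{\ell+1}$ for all $j$ and $\ell$. This event is independent of $D$ and $D'$. Its complement contributes $O(1)$ to every bound, so assume that it holds. By induction, $\rho_j$ lies in each projection interval, and hence $\|\hat\rho^\ell-\rho\|\le r_{\ell+1}$.

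The page of the auction stage is then suboptimal by at most $2nr_{L+1}\le W/(2T)$. This stage contributes at most $W/2$ to the worst-case regret, and nothing to parts 3 and 4.

Epoch $0$ has length $O(\lambda)$, and epoch $\ell+1\le L$ has length $O(\lambda r_\ell^{-2})$. In the latter epoch:

- In mode 0, each page is suboptimal by $O(r_\ell)$. A loser $j$ appears only if $\Delta_j=O(r_\ell)$.
- Mode 1 has probability $O(r_\ell)$. A loser $j$ appears only if $j\in R_\ell$, which implies $\gamma_j=O(r_\ell)$.
- Mode 2 has probability $O(r_\ell^2)$.

*Summation.* The regret of the learning stage is $O(\lambda\sum_{\ell\le L} r_\ell^{-1})=O(\lambda T/W)$. For large $A$, this proves part 2.

For a loser with $\Delta_j\ge W/T$,
$$N_j\le O(\lambda)\sum_{\ell\le L}\Big(r_\ell^{-2}\,\mathbb I\{\Delta_j\le O(r_\ell)\}+r_\ell^{-1}\,\mathbb I\{\gamma_j\le O(r_\ell)\}+1\Big).$$
Summing the geometric series proves part 3.

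For part 4, let $S^*$ be the best page. Mode 0 displays $S^*$ once $r_\ell$ is below a small constant times $\Delta$, so it contributes $O(\lambda/\Delta)$. Once $r_\ell$ is below a small constant times $\min(\Delta,\gamma)$, the page $S^*$ is optimal at $\hat\rho^\ell$ and no loser is in $R_\ell$. Members of an optimal page have nonnegative weights, so the level is settled with $R_\ell=S^*$, and mode 1 also displays $S^*$. Mode 1 therefore contributes $O(\lambda/\Delta+\lambda/(\gamma+W/T))$. Mode 2 contributes $O(\lambda\log T)$. ∎

### 5.3 Proof of Theorem 4.1

*The mechanism.* Run pilot phases $\ell=1,2,\dots$ while $\lambda4^\ell\le\sqrt T$. In phase $\ell$, show each ad alone $2\lambda4^\ell$ times, free of charge. The first half of these impressions gives the sample means $\hat\rho$, and the held-out half gives $\tilde\rho$. Stop if every market $i$ has a page $S^i$ that is optimal throughout the box $\{p:\|p-\hat\rho\|\le2^{1-\ell}\}$. The pilot takes $O(\sqrt T)$ impressions. Let $T'$ be the number that remain.

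If the stopping test succeeds, display $S^0$ from then on. For $i\in S^0$, put
$$\tilde z_i=c_i+w_{\tilde\rho}(S^i)-w_{\tilde\rho}(S^0\setminus\{i\}).$$
Charge $i$ the projection of $T'\tilde z_i$ onto $[0,b_iC_i']$, where $C_i'$ counts its clicks after the pilot. Other ads pay nothing. If the test never succeeds, run the mechanism of Theorem 3.2 on the remaining impressions with $W=A\sqrt{T'\log T'}$.

*Regret.* With probability $1-O(T^{-3})$, all sample means in each phase $\ell$ are within $2^{-\ell}$ of the CTRs. We call such means accurate. On this event, a successful test identifies pages that are optimal at $\rho$. The worst-case regret is therefore $O(\sqrt{T\log T})$. On a fixed generic instance, accurate means make the test succeed within $O(1)$ phases, so the regret is $O(\log T)$.

*Utilities.* We show that on every instance
$$|u_i-T(\mu_i-z_i^0)_+|\le E,\qquad\text{where } E=O(\sqrt T\log^{3/2}T). \tag{5.5}$$
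Condition on accurate first-half means. These determine the length and outcome of the pilot. If the test never succeeds, Lemma 5.1 gives the bound.

Suppose it succeeds. For $i\notin S^0$, we have $\mu_i\le z_i^0$ and utility $O(\sqrt T)$. For $i\in S^0$, the held-out means are still unbiased, so
$$\mathbb E[\tilde z_i]=\mu_i-(h^0-h^i)=z_i^0 .$$
If the held-out means are also accurate, the vector $p$ obtained from $\tilde\rho$ by replacing coordinate $i$ with $\rho_i$ lies in the box. Optimality of $S^i$ and $S^0$ at $p$ gives $0\le\tilde z_i\le\mu_i$. The projection then changes the payment by at most $|b_iC_i'-T'\mu_i|$, whose mean is at most $\sqrt T$. Inaccurate means contribute $O(1)$. This proves (5.5).

*Player-regret.* Suppose advertiser $i$ has value $v$ and bids $b_i$, and put $z=z_i^0$. By (5.5) and (2.2), its utility is
$$u_i-(\mu_i-z)N_i+(v\rho_i-z)N_i\ \le\ E+\mathrm{Reg}+T(v\rho_i-z)_+ .$$
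By (5.5), truthful bidding earns at least $T(v\rho_i-z)_+-E$. The gain from false bidding is thus at most $2E+O(\sqrt{T\log T})$. ∎

## References

[1] A. Archer and É. Tardos. Truthful mechanisms for one-parameter agents. *FOCS*, 2001.

[2] M. Babaioff, R. Kleinberg and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 2015.

[3] M. Babaioff, Y. Sharma and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 2014.

[4] A. Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, 1946.

[5] Y. Chen, S. Feng and S. Zhao. Contextual procurement auctions with bandit learning. arXiv:2607.05813, 2026.

[6] N. Devanur and S. Kakade. The price of truthfulness for pay-per-click auctions. *EC*, 2009.

[7] S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

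[8] N. Gatti, A. Lazaric and F. Trovò. A truthful learning mechanism for contextual multi-slot sponsored search auctions with externalities. *EC*, 2012.

[9] O. Holtz, F. Nazarov and Y. Peres. New coins from old, smoothly. *Constructive Approximation*, 2011.

[10] H. Hu and D. Simchi-Levi. Optimal ex-post monotone allocation in adversarial multi-armed bandits. arXiv:2612.32604, 2026.

[11] K. Kandasamy, J. Gonzalez, M. Jordan and I. Stoica. VCG mechanism design with unknown agent values under stochastic bandit feedback. *JMLR*, 2023.

[12] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[13] K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos and G. Roberts. Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms*, 2011.

[14] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

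[15] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[16] C. Wilkens and B. Sivan. Single-call mechanisms. *EC*, 2012.

[17] M. Xu, T. Qin and T.-Y. Liu. Estimation bias in multi-armed bandit algorithms for search advertising. *NIPS*, 2013.
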